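\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of small time approximate controllability\\
for the Boussa\"{i}d--Caponigro--Chambrion example}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Boussa\"{i}d, Caponigro and Chambrion showed that the Schr\"odinger equation with drift $|\Delta|^\alpha$, $\alpha>5/2$, and control potential $\cos\theta$ is approximately controllable in arbitrarily small time among odd wave functions on the circle. This note gives a short, self-contained proof. We send the source and the target close to two disjoint energy bands and join these by one sweep of plane rotations. The analytic tools are Duhamel's formula and the Riemann--Lebesgue lemma. The proof applies to every $\alpha>2$ and every prescribed final time $T>0$.
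\end{abstract}

\section{INTRODUCTION}

\subsection{A quantum control system}

Let $H$ be the space of odd functions in $L^2(\mathbf{R}/2\pi\mathbf{Z},\mathbf{C})$. We study wave functions in the unit sphere $\mathbf{S}_H$ of $H$ that obey
\begin{equation}\label{EQ_model}
\ii\frac{\partial\psi}{\partial t}=-|\Delta|^{\alpha}\psi+u(t)\cos\theta\,\psi ,
\end{equation}
where $\alpha>0$ and the control $u$ is real valued. For $\alpha=1$, this describes a planar rotor in an electric field of intensity $u$.

Equation (\ref{EQ_model}) has the form $\psi'=(A+u(t)B)\psi$, with skew-adjoint operators $A=\ii|\Delta|^\alpha$ and $B=-\ii\cos\theta$. We have $\|B\|\le1$. In the orthonormal basis $\phi_k=\sin(k\theta)/\sqrt{\pi}$, $k\ge1$, and with $\phi_0=0$,
\begin{equation}\label{EQ_AB}
A\phi_k=\ii k^{2\alpha}\phi_k,\qquad
B\phi_k=-\tfrac{\ii}{2}(\phi_{k-1}+\phi_{k+1}).
\end{equation}
If $u$ is piecewise constant, the propagator $\Upsilon^u_T$ of (\ref{EQ_model}) from time $0$ to time $T$ is a finite product of unitary operators $e^{t(A+cB)}$. The states $\Upsilon^u_T\psi_0$ obtained with such controls form the \emph{reachable set} $\mathcal{R}_T(\psi_0)$.

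\subsection{Controllability in small time}

The main theorem of Boussa\"{i}d, Caponigro and Chambrion \cite{BCC} says that, if $\alpha>5/2$, then $\mathcal{R}_T(\psi_0)$ is dense in $\mathbf{S}_H$ for every $T>0$ and every $\psi_0$ in $\mathbf{S}_H$. Our purpose is to prove it more simply (Theorem \ref{TH_main}). The range $\alpha>2$ comes at no extra cost.

We know of no earlier proof besides the original one. Small time approximate controllability has since been obtained for equations with the usual Laplacian \cite{BP1,BP2}, but with several controls. The recent single-input time estimates of \cite{flux,CM} concern finite dimensional systems.

We keep the physical idea of \cite{BCC}: a strong impulse raises the energy, and at high energy resonant pulses act quickly on pairs of consecutive levels. The simplification comes from three changes.

\begin{enumerate}
\item \emph{Disjoint bands.} In \cite{BCC}, the source and the target are each concentrated on a common eigenstate by an inductive computation of angles and phases. The two resulting phases are then matched, and one of the controls is reversed in time. We place the target \emph{above} the source instead. After a change of phases in the basis, both vectors are real, and one formula lists all the intermediate states.

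\item \emph{No truncation of the dynamics.} The estimates of \cite{BCC} rest on the Galerkin approximation theory of weakly coupled systems \cite{weakly} and on a finite dimensional averaging theorem with small denominators \cite{periodic}. We observe that the integrated error of a pulse is a weighted shift minus its adjoint. Its norm is therefore at most twice the supremum of the weights, and the pulse can be estimated directly on all of $H$.

\item \emph{No RAGE theorem.} The effect of the impulse follows from the Riemann--Lebesgue lemma.
\end{enumerate}

Preparing a state by successive two-level (Givens) rotations is classical, see \cite{LE,BBR} and also \cite{flux}. The change of variable in the proof of Proposition \ref{PRO_pulse} is the usual integration by parts of averaging theory, as in \cite[Section 2.3]{periodic} and \cite[Lemma 1]{BFGY}. The impulsive limit in Proposition \ref{PRO_impulse} is standard as well, see for instance \cite[Section 3.1]{BP1}. These references are given for credit only: none of their results is assumed below.

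\subsection{Content of the paper}

Section \ref{SEC_finite} joins two vectors with separated supports by rotations. Section \ref{SEC_tools} deals with impulses. Section \ref{SEC_main} states the theorem, realizes each rotation by a short pulse (Section \ref{SEC_pulse}) and assembles the control (Section \ref{SEC_proof}).

\section{A FINITE DIMENSIONAL CONSTRUCTION}\label{SEC_finite}

For $1\le N\le P$, let $\mathcal{L}_{N,P}$ be the span of $\phi_N,\dots,\phi_P$. For $k\ge1$ and $z$ in $\mathbf{C}$, let $M_k(z)$ be the skew-adjoint operator such that
$$
M_k(z)\phi_k=z\phi_{k+1},\qquad M_k(z)\phi_{k+1}=-\bar z\phi_k ,
$$
and which vanishes on the other basis vectors. Its norm is $|z|$.

\begin{proposition}\label{PRO_sweep}
Let $x\in\mathcal{L}_{N,P}$ and $y\in\mathcal{L}_{P+1,Q}$ be unit vectors. There are complex numbers $z_N,\dots,z_{Q-1}$ of modulus at most $\pi$ such that
$$
y=e^{M_{Q-1}(z_{Q-1})}\cdots e^{M_N(z_N)}x .
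$$
\end{proposition}

\begin{proof}
Since $x$ and $y$ involve different basis vectors, we can choose $f_j=c_j\phi_j$, with $|c_j|=1$, so that $x=\sum x_jf_j$ and $y=\sum y_jf_j$ have nonnegative coordinates. For $N\le k\le Q$, set
$$
v_k=\sum_{j<k}y_jf_j+r_kf_k+\sum_{j>k}x_jf_j ,
$$
where $r_k\ge0$ is chosen so that $\|v_k\|=1$. This is possible because one of the two sums is zero and the other has norm at most one. Then $v_N=x$ and $v_Q=y$.

The unit vectors $v_k$ and $v_{k+1}$ have real coordinates, which agree except in positions $k$ and $k+1$. Hence a real rotation of these two coordinates, by some angle $\vartheta_k\in[-\pi,\pi]$, maps $v_k$ to $v_{k+1}$. This rotation is $e^{M_k(z_k)}$ with $z_k=\vartheta_k\bar c_kc_{k+1}$, since $M_k(z_k)$ sends $f_k$ to $\vartheta_kf_{k+1}$ and $f_{k+1}$ to $-\vartheta_kf_k$.
\end{proof}

\section{INFINITE DIMENSIONAL TOOLS}\label{SEC_tools}

\subsection{Notations}

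The operators $B(t)=e^{-tA}Be^{tA}$ are skew-adjoint, strongly continuous in $t$, and of norm at most one. For piecewise continuous $u$, Picard iteration thus gives a unitary propagator $X^u(t,s)$ for the equation
\begin{equation}\label{EQ_interaction}
\xi'=u(t)B(t)\xi ,
\end{equation}
whose solutions are piecewise $C^1$ in $H$. This is (\ref{EQ_model}) in the variable $\xi=e^{-tA}\psi$. Indeed, if $u$ equals a constant $c$ on $(s,t)$, Duhamel's formula gives $e^{tA}X^u(t,s)e^{-sA}=e^{(t-s)(A+cB)}$. So
\begin{equation}\label{EQ_Upsilon}
\Upsilon^u_T=e^{TA}X^u(T,0)
\end{equation}
for piecewise constant $u$, and we use (\ref{EQ_Upsilon}) to define $\Upsilon^u_T$ for piecewise continuous $u$. Integrals of operators are taken in the strong sense.

\subsection{Impulses}

For approximate controllability, we may use piecewise continuous controls and add an instantaneous impulse at each end.

\begin{proposition}\label{PRO_impulse}
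Let $u:[0,T]\to\mathbf{R}$ be piecewise continuous and zero near $0$ and near $T$. For all real $a,b$ and all $\psi_0$ in $\mathbf{S}_H$,
$$
e^{bB}\Upsilon^u_Te^{aB}\psi_0\in\overline{\mathcal{R}_T(\psi_0)} .
$$
\end{proposition}

\begin{proof}
Duhamel's formula for (\ref{EQ_interaction}) gives $\|\Upsilon^v_T-\Upsilon^w_T\|\le\|v-w\|_{L^1}$. Hence $\Upsilon^v_T\psi_0\in\overline{\mathcal{R}_T(\psi_0)}$ for every piecewise continuous $v$. For small $\delta>0$, take $v=a/\delta$ on $[0,\delta]$, $v=b/\delta$ on $[T-\delta,T]$ and $v=u$ elsewhere. Then
$$
\Upsilon^v_T=e^{\delta A+bB}e^{-\delta A}\,\Upsilon^u_T\,e^{-\delta A}e^{\delta A+aB}.
$$
All factors are unitary, so it suffices to check that, for each real $K$, $e^{\delta A+KB}$ tends strongly to $e^{KB}$ as $\delta\to0$. If $\psi\in H$ is smooth, then $e^{sKB}\psi=e^{-\ii sK\cos\theta}\psi$ is smooth in $(s,\theta)$, and Duhamel's formula gives
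$$
\|e^{\delta A+KB}\psi-e^{KB}\psi\|\le\delta\int_0^1\|Ae^{sKB}\psi\|\dd s\to0 .
$$
Smooth functions are dense in $H$, which ends the proof.
\end{proof}

\subsection{Escape to high energies}

\begin{proposition}\label{PRO_escape}
For every $\psi$ in $\mathbf{S}_H$, $N\ge1$ and $\varepsilon>0$, there are $K\in\mathbf{R}$, $P\ge N$ and a unit vector $x\in\mathcal{L}_{N,P}$ such that $\|e^{KB}\psi-x\|<\varepsilon$.
\end{proposition}

\begin{proof}
The substitution $s=\cos\theta$ turns
$$
\langle\phi_j,e^{KB}\psi\rangle=2\int_0^\pi e^{-\ii K\cos\theta}\phi_j(\theta)\psi(\theta)\dd\theta
$$
into $\int_{-1}^1e^{-\ii Ks}g_j(s)\dd s$ with $g_j$ integrable. By the Riemann--Lebesgue lemma, this tends to zero as $K\to\infty$. So we can choose first $K$, and then $P$, such that the orthogonal projection of $e^{KB}\psi$ onto $\mathcal{L}_{N,P}$ is at distance less than $\min(1,\varepsilon/2)$ from $e^{KB}\psi$. Normalizing this projection gives $x$.
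\end{proof}

\section{APPROXIMATE CONTROLLABILITY IN ANY TIME}\label{SEC_main}

\subsection{The result}

\begin{thm}\label{TH_main}
Assume $\alpha>2$. Given $\psi_0,\psi_1$ in $\mathbf{S}_H$, $T>0$ and $\varepsilon>0$, some piecewise constant control $u:[0,T]\to\mathbf{R}$ satisfies $\|\Upsilon^u_T\psi_0-\psi_1\|<\varepsilon$.
\end{thm}

In the terminology of \cite{BCC}, the temporal diameter of (\ref{EQ_model}) in $H$ is therefore zero for $\alpha>2$.

\subsection{A time estimate}\label{SEC_pulse}

For $j\ge0$ and $k\ge1$, set
$$
\omega_j=(j+1)^{2\alpha}-j^{2\alpha},\qquad \tau_k=k^{1-\alpha}.
$$
A pulse of frequency $\omega_k$ performs the $k$th rotation in time $\tau_k$, with an error of the same order $\tau_k$.

\begin{proposition}\label{PRO_pulse}
Let $\alpha\ge1$, $k\ge1$, $|z|\le\pi$ and $s\ge0$. If
\begin{equation}\label{EQ_pulse}
u(t)=-\frac{4}{\tau_k}\,\mathrm{Im}\big(ze^{\ii\omega_kt}\big)
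\end{equation}
for $s<t<s+\tau_k$, then
$$
\big\|X^u(s+\tau_k,s)-e^{M_k(z)}\big\|\le210\,\tau_k .
$$
\end{proposition}

\begin{proof}
Write $\tau=\tau_k$. By convexity of $r\mapsto r^\alpha$, for $j\ge1$,
$$
\omega_j-\omega_{j-1}\ge2(j^2+1)^\alpha-2j^{2\alpha}\ge2j^{2\alpha-2}.
$$
Since the $\omega_j$ are positive, it follows that
\begin{equation}\label{EQ_gap}
|\omega_k-\omega_j|\ge\frac{2}{\tau^2}\ \ (j\ne k),\qquad
\omega_k+\omega_j\ge\frac{2}{\tau^2}\ \ (\text{all } j).
\end{equation}

For a bounded sequence $w=(w_j)_{j\ge1}$, let $J(w)=L-L^*$, where $L$ is the weighted shift $\phi_j\mapsto w_j\phi_{j+1}$. The map $J$ is real linear and $\|J(w)\|\le2\sup_j|w_j|$. By (\ref{EQ_AB}), $B(t)$ is of this form, with weights $-\frac{\ii}{2}e^{-\ii\omega_jt}$. Hence $F(t)=u(t)B(t)$ has weights
$$
\frac{z}{\tau}\,e^{\ii(\omega_k-\omega_j)t}-\frac{\bar z}{\tau}\,e^{-\ii(\omega_k+\omega_j)t},\qquad j\ge1 .
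$$
The only constant term is $z/\tau$, for $j=k$. It corresponds to the operator $G=M_k(z)/\tau$. By (\ref{EQ_gap}), the integral of each of the other exponentials over any interval has modulus at most $\tau^2$. Thus
$$
S(t)=\int_s^t(F(r)-G)\dd r
$$
has weights of modulus at most $2\pi\tau$. On $(s,s+\tau)$ we therefore have
$$
\|S\|\le4\pi\tau,\qquad \|F\|\le4\pi/\tau,\qquad \|G\|\le\pi/\tau .
$$

Let $\xi'=F\xi$ with $\|\xi\|=1$, and put $\zeta=\xi-S\xi$. Then
$$
\zeta'=G\zeta+(GS-SF)\xi,\qquad \zeta(s)=\xi(s),
$$
and $\|GS-SF\|\le20\pi^2$. Since $G$ is skew-adjoint, Duhamel's formula gives
$$
\|\zeta(s+\tau)-e^{M_k(z)}\xi(s)\|\le20\pi^2\tau .
$$
Finally, $\|\xi-\zeta\|\le4\pi\tau$ and $20\pi^2+4\pi<210$.
\end{proof}

\subsection{Proof of Theorem \ref{TH_main}}\label{SEC_proof}

\begin{proof}
Since $\alpha>2$, there is $N$ such that
$$
\sum_{k\ge N}\tau_k<\min\Big(\frac{T}{2},\frac{\varepsilon}{630}\Big).
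$$
Apply Proposition \ref{PRO_escape} first to $\psi_0$ and $N$, which produces some $P$, and then to $\psi_1$ and $P+1$. We get real numbers $a,b$ and unit vectors $x\in\mathcal{L}_{N,P}$, $y\in\mathcal{L}_{P+1,Q}$ with
\begin{equation}\label{EQ_bands}
\|e^{aB}\psi_0-x\|<\varepsilon/3,\qquad \|e^{bB}\psi_1-y\|<\varepsilon/3 .
\end{equation}
The unit vector $e^{-TA}y$ also lies in $\mathcal{L}_{P+1,Q}$. Let $z_N,\dots,z_{Q-1}$ be given by Proposition \ref{PRO_sweep} for $x$ and $e^{-TA}y$.

Starting at time $T/2$, place consecutive intervals of lengths $\tau_N,\dots,\tau_{Q-1}$. They end before $T$. Define $u$ by (\ref{EQ_pulse}) with $z=z_k$ on the interval of index $k$, and by $u=0$ elsewhere. Solutions of (\ref{EQ_interaction}) are constant outside these intervals. In a product of unitary operators the errors at most add up, so Proposition \ref{PRO_pulse} gives
$$
\|X^u(T,0)x-e^{-TA}y\|\le210\sum_{k\ge N}\tau_k<\varepsilon/3 .
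$$
By (\ref{EQ_Upsilon}), this means $\|\Upsilon^u_Tx-y\|<\varepsilon/3$. With (\ref{EQ_bands}), we obtain
$$
\|e^{-bB}\Upsilon^u_Te^{aB}\psi_0-\psi_1\|<\varepsilon .
$$
By Proposition \ref{PRO_impulse}, the open ball of center $\psi_1$ and radius $\varepsilon$ meets $\overline{\mathcal{R}_T(\psi_0)}$. Hence it meets $\mathcal{R}_T(\psi_0)$.
\end{proof}

\begin{remark}
The better exponent comes from balancing time against error. In \cite{BCC}, the $k$th pulse is required to have an error proportional to $k^{-2}$. This takes a time proportional to $k^{4-2\alpha}$, which is summable only for $\alpha>5/2$. Here both quantities are of order $k^{1-\alpha}$, so one series bounds the total time and the total error.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

For $\alpha>2$, an impulse, one ascending sweep of resonant pulses and a second impulse steer any odd wave function arbitrarily close to any other in a prescribed time. Each transition is driven at most once. Beyond $\alpha\ge1$, the exponent matters only through the convergence of $\sum k^{1-\alpha}$.

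\subsection{Future Works}

This series diverges for $\alpha\le2$, and the proof gives no conclusion in that range, which contains the physical case $\alpha=1$. Driving several transitions at once, or exploiting cancellations between the errors of successive pulses, might lower the threshold.

\end{document}
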